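\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Marginal stability of $K$-core attacks\\ and the reach of cycle-tree packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack set is a set of vertices whose deletion leaves a graph without a $K$-core. For $K\ge3$ we study the Boltzmann measure on attack sets at every finite inverse temperature $\beta\ge\beta_c$, where $\beta_c$ corresponds to the threshold for random deletion. On regular random graphs of every degree $D>K$ we prove that typical attack sets are marginally stable. In every local limit, pruning stalls on a core of positive density, all avalanches in this core are finite, and the response to a single vertex neither decays with distance nor grows exponentially. Replica symmetry is not assumed.

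We then consider all finite-state local models that are sound, meaning that they certify attacks on every graph of large girth up to a vanishing error. On these regular graphs and on Erd\H{o}s--R\'enyi graphs above the $K$-core threshold, and for random seed sets that contain each vertex with conditional probability bounded below, every such model is subsumed by a cycle-tree packing with finitely many layers. Yet none is exact. Each captures an exponentially small part of the Boltzmann measure at every finite $\beta\ge\beta_c$. Each also overestimates the optimal attack by a positive density when vertices fail at random at any positive rate up to the threshold. The corresponding question for the optimum without random failures is not settled here.
\end{abstract}

\section{Introduction}

The $K$-core of a graph is what remains when vertices with fewer than $K$ neighbors are pruned for as long as possible. Its behavior under random damage is well understood. For $K\ge3$ the core of a sparse random graph vanishes discontinuously when the fraction of deleted vertices passes a threshold $p_c$ \cite{CLR,PSW,BP}. Exactly at $p_c$ the core is marginally stable. Its corona, the set of vertices with exactly $K$ core neighbors, is critical, and pruning is slow \cite{GDM,Baxter}.

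An attacker who chooses the deleted vertices can do better than $p_c$. Statistical physics treats this problem by replacing the pruning dynamics with a static spin model. One may record the time step at which each vertex is pruned \cite{Altarelli,GS}. For $K=2$ time can be eliminated altogether: each vertex points to at most one neighbor, and the resulting packing of trees and cycle-trees describes all attacks \cite{Zhou13}. This idea was carried to $K\ge3$ in Ref.~\cite{Zhou22}, and Zhou and Zhou \cite{ZZ} stacked $H$ such packings into a hierarchy. Their mean-field predictions settle quickly as $H$ grows, and three layers already give a very good algorithm. This raises three questions. What does a good attack look like? Can a finite number of layers describe it, as one layer does for $K=2$? If not, can some other finite-state model do so?

The rigorous literature does not answer them. It gives algorithmic upper bounds \cite{SPZ}, and estimates of the optimum when the mean degree diverges \cite{FKR}. Closest to the first question is the work of Angel and Kolesnik \cite{AK}. They found that bootstrap percolation, conditioned to spread unusually far, has an optimal trajectory which runs along the boundary of extinction. Their degree diverges, and the graph is conditioned together with the process. At fixed degree, Guggiola and Semerjian \cite{GS} analyzed the limit of many time steps by the non-rigorous cavity method. The other two questions are related to approximate local certification \cite{Elek}, where the number of labels may grow as the permitted error shrinks. Here we ask whether one fixed alphabet can have vanishing error.

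The present work answers the three questions for typical graphs of fixed degree, at arbitrarily low positive temperature. We show that on regular random graphs the marginality which random damage displays at the single point $p_c$ holds for attack sets throughout the range $\beta\ge\beta_c$. Such self-tuning is a familiar theme in the physics of glasses \cite{MW}. We also show that, in the presence of thermal or other noise, a sound finite-state model can describe only attacks with room to spare. The cycle-tree hierarchy is therefore as expressive as any such model, and no finite level of it is exact.

The proofs use the mass transport principle \cite{AL}, the expected-degree criterion for infinite clusters \cite{Hag}, and a gluing argument in the manner of Burton and Keane \cite{BK}. We close a labeled tree into a finite graph by solving balance equations over the rationals, an idea found in Ref.~\cite{Bowen}. Defeating a local certificate by rewiring equally labeled edges goes back at least to Ajtai and Fagin \cite{AF}.

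Section~\ref{sec:model} sets up the models, Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} discusses their limits. All proofs are in the Appendix.

\section{Attack sets and static models}\label{sec:model}

Throughout, $K\ge3$. Let $G=(V,E)$ be a graph and $\Gamma\subset V$ a set of \emph{seeds}. Put $C_0=V\setminus\Gamma$, and let $C_{t+1}$ consist of the vertices of $C_t$ with at least $K$ neighbors in $C_t$. The \emph{core} is $C_\infty=\bigcap_tC_t$, and $\Gamma$ is an \emph{attack set} if the core is empty. The pruning time of a vertex $i$ is $\tau(i)=\min\{t:i\notin C_t\}$. For a non-seed it is one more than the $K$-th largest time among its neighbors (taken as $0$ if there are fewer than $K$). These definitions also apply to infinite locally finite graphs.

The \emph{corona} of a vertex set $C$ consists of its vertices with exactly $K$ neighbors in $C$. Its components are the \emph{corona clusters}. On a tree, deleting a core vertex removes from the core exactly that vertex and the corona clusters that contain or adjoin it.

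\paragraph{Random graphs.}
The graph $G$ has $N$ vertices. It is either a uniform random $D$-regular graph with $D>K$, or an Erd\H{o}s--R\'enyi graph whose mean degree $c$ exceeds the $K$-core threshold. ``With high probability'' (w.h.p.) refers to $G$, as $N\to\infty$. The local limit $\T$ of $G$ is the $D$-regular tree or the Poisson Galton--Watson tree, with root $o$. Accordingly, let $\psi(y)$ be $\PP(\mathrm{Bin}(D-1,y)\ge K-1)$ or $\PP(\mathrm{Poisson}(cy)\ge K-1)$, and define $p_c\in(0,1)$ by
\[
\frac1{1-p_c}=\max_{0<y\le1}\frac{\psi(y)}{y}.
\]
Let $\pi_p$ be the law under which vertices are seeds independently with probability $p$, and let $\theta(p)$ be the resulting probability that $o$ lies in the core of $\T$. The usual recursion $y_0=1-p$, $y_{t+1}=(1-p)\psi(y_t)$ shows that
\begin{equation}\label{eq:theta}
\theta(p)>0\quad\text{if and only if}\quad p\le p_c .
\end{equation}

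\paragraph{Boltzmann measure.}
The measure $\mu_\beta$ gives each attack set of $G$ a weight proportional to $e^{-\beta|\Gamma|}$. Equivalently,
\[
\mu_\beta=\pi_p(\,\cdot\mid\Gamma\text{ is an attack set}),\qquad p=\frac1{1+e^{\beta}} .
\]
Let $\beta_c\in\mathbb R$ correspond to $p_c$. For $\beta>0$ the mean of $|\Gamma|$ exceeds the minimum by at most $N\ln2/\beta$, so large $\beta$ describes nearly optimal attacks.

A law on subsets of $V$ is \emph{$\eta$-tolerant} if each vertex is a seed with conditional probability at least $\eta$, whatever the status of the other vertices. Supersets of attack sets are attack sets, so $\mu_\beta$ is $p$-tolerant.

\paragraph{Cycle-tree packings.}
An \emph{$H$-layer packing} places each vertex in one of the layers $0,\dots,H$, with the seeds in layer $0$. A non-seed may point to one neighbor in its own layer, and no two vertices point to each other. Each vertex $i$ in a layer $h\ge1$ must have fewer than $K$ neighbors that lie in layers $\ge h$ and do not point to $i$. Ref.~\cite{ZZ} adds normalizing rules, on roots and in the second half of its rule (d). We omit them. This can only enlarge the family of seed sets, so our negative results cover the original model.

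\paragraph{Finite-state models.}
A \emph{finite-state model} $\M$ consists of a finite set of states, a symmetric compatibility relation on it, and a collection of allowed vertex types. A vertex type is a seed indicator together with a multiset of states. A \emph{configuration} on a graph chooses seeds and gives a state to each half-edge, so that the two states on every edge are compatible and every vertex has an allowed type. Its seed set is said to be \emph{represented}. The states are the indices of the belief propagation messages of the model. We call $\Gamma$ \emph{$\delta$-represented} if it differs from a represented set in at most $\delta N$ vertices.

The model is \emph{sound} if for all $\Delta$ and $\varepsilon>0$ there is a $g$ with the following property. On every finite graph of maximum degree at most $\Delta$ and girth at least $g$, each represented set can be made an attack set by adding at most $\varepsilon|V|$ vertices.

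The $H$-layer packing is a finite-state model, in which a half-edge records the layers of both ends and the arrow, if any. It is sound: the cycles of arrows are disjoint, and once a vertex is deleted from each of them, the layers can be pruned in order along the arrows. A time-step configuration is a packing without arrows.

\section{Results}\label{sec:results}

\subsection{Marginal stability on regular random graphs}

Let $G$ be random $D$-regular, and draw $\Gamma$ from $\mu_\beta$. Pull $\Gamma$ back to $\T$ by a uniformly random covering map $\T\to G$. Given $(G,\Gamma)$, the result has an automorphism-invariant law $\Lambda_N$ on $\{0,1\}^{\T}$, which records the local statistics of the attack. Call $\Lambda$ a \emph{limit state} if, for every weak neighborhood of $\Lambda$, the probability that it contains $\Lambda_N$ does not tend to zero. By compactness, the distance from $\Lambda_N$ to the set of limit states tends to zero in probability.

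To \emph{anchor} a vertex is to keep it forever. A vertex $j$ of $\T$ \emph{supports} its neighbor $i$ if $j$ is never removed when $i$ is anchored. A path $v_0,v_1,\dots,v_{n+1}$ is \emph{tight} if each of $v_1,\dots,v_n$ is a non-seed with exactly $K-2$ supporters off the path. Equivalently, $v_n$ supports $v_{n+1}$ when $v_0$ is anchored, but not when $v_0$ is deleted. The \emph{response at distance $n$} is
\[
\chi_n=(D-1)^n\,\Lambda(\text{a given path }v_0,\dots,v_{n+1}\text{ is tight}).
\]
Its growth rate is the linear stability exponent of the pruning fixed point. For independent seeds $\chi_n=\lambda^n$, where $\lambda=(1-p)\psi'(y_\infty)$ equals $1$ at $p_c$ and is smaller than $1$ at every other $p$ (compare Ref.~\cite{GDM}).

\begin{theorem}\label{thm:marginal}
Let $D>K\ge3$ and $\beta_c\le\beta<\infty$. Every limit state has the following properties.
\begin{enumerate}
\item[(i)] The root lies in the core with probability at least $\alpha$, where $\alpha=\alpha(D,K,\beta)>0$.
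\item[(ii)] Almost surely every corona cluster of the core is finite.
\item[(iii)] $\chi_n\ge p^4/(D-1)$ for every $n$, and $\chi_n^{1/n}\to1$.
\end{enumerate}
\end{theorem}

The core of $G$ does collapse in the end. By (i), however, it first rests on a plateau for a diverging number of steps. By (ii), a single deletion sets off only a finite avalanche there. By (iii), the stability exponent is exactly one, and the susceptibility $\sum_n\chi_n$ is infinite.

The lower bound in (iii) has the following source. To leave the plateau, the dynamics must pass through a small set of core vertices. Small sets in a random graph are nearly forests, so this set must string together many long corona paths. A switching argument shows that such a string is essentially no more likely than if its pieces were independent. Hence tight paths cannot be exponentially rare.

\subsection{Universality of the cycle-tree hierarchy}

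From here on, $G$ is drawn from either of the two ensembles.

\begin{theorem}\label{thm:universal}
Let $\M$ be a sound finite-state model and let $\eta,\alpha>0$. There are $T$ and $\delta>0$ such that w.h.p.\ every $\eta$-tolerant law $\nu$ on subsets of $V$ satisfies
\begin{equation}\label{eq:universal}
\nu\bigl(\Gamma\text{ is $\delta$-represented by }\M\text{ and }|C_T|>\alpha N\bigr)\le e^{-\delta N}.
\end{equation}
If $\alpha$ is small enough, then outside this event every $\delta$-represented $\Gamma$ is the seed set of a $(T+1)$-layer packing.
\end{theorem}

For tolerant laws, then, a new static model may save states, but it cannot reach typical attacks that the hierarchy misses.

\subsection{No finite level is exact}

Suppose that after the attacker has chosen a set $\Gamma_0$, an independent set $R\sim\pi_\eta$ of vertices fails. The optimal attack now has size
\[
a_\eta(G)=\min\bigl\{|\Gamma_0|:\ \PP(\Gamma_0\cup R\text{ is an attack set})\ge\tfrac12\bigr\}.
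\]
It lies within $\eta N+o(N)$ of the ordinary optimum.

\begin{theorem}\label{thm:gap}
Let $\M$ be any sound finite-state model.
\begin{enumerate}
\item[(a)] If $\beta_c\le\beta<\infty$, there is $\delta>0$ such that w.h.p.
\[
\mu_\beta(\Gamma\text{ is $\delta$-represented by }\M)\le e^{-\delta N}.
\]
\item[(b)] If $0<\eta\le p_c$, there is $\delta>0$ such that w.h.p.\ the following holds. Whenever $\Gamma_0\cup R$ is $\delta$-represented by $\M$ with probability at least $1/2$, we have $|\Gamma_0|\ge a_\eta(G)+\delta N$.
\end{enumerate}
The range in (a) is sharp. If $\beta<\beta_c$, there is $H$ such that w.h.p.\ the seed sets of $H$-layer packings have $\mu_\beta$-measure $1-o(1)$.
\end{theorem}

Part (a) says that restricting the partition function to represented attack sets, each counted once, changes the free energy density. The error belongs to the model, so no better solution of that model can remove it. For $K=2$, in contrast, every attack set leaves a forest and is the seed set of a one-layer packing.

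\section{Conclusion and discussion}\label{sec:conc}

For $K\ge3$, typical attacks on regular random graphs are marginally stable at every finite $\beta\ge\beta_c$. This accounts for the difference between $K=2$ and $K\ge3$. A cycle-tree encodes an arbitrarily long collapse with a few states, provided that the collapse runs along a fixed tree. For $K\ge3$ the collapse must instead pass through a core whose corona clusters are all finite. Any finite labeling of such a core can be rewired into a graph on which the core is stable. Within the scope of Theorem~\ref{thm:universal}, the hierarchy of Ref.~\cite{ZZ} therefore achieves all that a sound finite-state model can, and its depth must be unbounded.

The results have four limitations. First, we have not proved Theorem~\ref{thm:gap}(b) for $\eta=0$. Without noise, our argument does not exclude an optimal attack that creates infinite corona clusters. Second, soundness is required on all graphs of large girth, so a model that is valid only on typical random graphs is not covered. Third, the constants $T$ and $\delta$ come from compactness and are not explicit. Fourth, Theorem~\ref{thm:marginal}(iii) is proved only for regular graphs, and it does not determine the distribution of avalanche sizes. It is natural to expect the same exponents as for random damage at $p_c$.

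\section{Appendix}

\subsection{Attacks that succeed in bounded time}

Write $e(U)$ for the number of edges inside a vertex set $U$. We use two standard properties of both ensembles.
\begin{enumerate}
\item[(F1)] For each $r$, the empirical distribution of the $r$-balls of $G$ converges in probability to the law of the $r$-ball of $\T$ \cite{vdH}.
\item[(F2)] For each $\kappa\in(0,1)$ there is $\gamma(\kappa)>0$ such that w.h.p.\ $e(U)<(1+\kappa)|U|$ whenever $0<|U|\le\gamma(\kappa)N$.
\end{enumerate}
For (F2), any $j\le N$ given pairs are all edges with probability at most $(A/N)^j$, for a constant $A$. This holds in the Erd\H{o}s--R\'enyi graph, and in the pairing model, which is simple with probability bounded away from zero. The expected number of violating sets of size $u$ is thus at most $(A'(u/N)^{\kappa})^u$, and the sum over $1\le u\le\gamma(\kappa)N$ tends to zero if $\gamma(\kappa)$ is small. We put $\gamma=\gamma(1/5)$.

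\begin{lemma}\label{lem:top}
W.h.p., every $\Gamma$ with $|C_T|\le\gamma N$ is an attack set and is the seed set of a $(T+1)$-layer packing.
\end{lemma}

\begin{proof}
A nonempty core has at least $3/2$ edges per vertex, so (F2) gives the first claim. Place each $i\notin C_T$ in layer $\tau(i)$, with no arrow, and place $C_T$ in layer $T+1$.

Every nonempty $U\subset C_T$ induces a graph with either a vertex of degree at most $1$ or two adjacent vertices of degree $2$. Otherwise, if $u_2$ vertices have degree $2$, then $e(U)\ge2u_2$ and $2e(U)\ge3|U|-u_2$. These give $e(U)\ge\frac65|U|$, contrary to (F2). Remove such a vertex or pair repeatedly from $C_T$. Let each removed vertex point to its remaining neighbor outside the pair, if there is one. All neighbors of $i$ in $C_T$ that were removed earlier then point to $i$. At most $2<K$ do not.
\end{proof}

\begin{lemma}\label{lem:lip}
For all $T$ and $\alpha>0$ there is $\delta_1>0$ such that w.h.p.\ the following hold. Changing $\Gamma$ at no more than $\delta_1N$ vertices changes $|C_T|$ by at most $\alpha N$. Under any product law for $\Gamma$, the probability that $|C_T|$ deviates from its mean by more than $\alpha N$ is at most $e^{-\delta_1N}$.
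\end{lemma}

\begin{proof}
Let $W$ be the set of vertices whose $2T$-ball has at most $L$ vertices. By (F1) we can fix $L$ so that w.h.p.\ $|V\setminus W|\le\alpha N/2$. The status of a vertex $j$ affects $C_T$ only inside the $T$-ball of $j$. If this ball meets $W$, it has at most $L$ vertices. Thus $|C_T\cap W|$ is an $L$-Lipschitz function of $\Gamma$. This gives the first claim, and the bounded differences inequality gives the second.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\beta_c\le\beta<\infty$ and $\alpha=\frac14\min(\gamma,\theta(p))$. For every $T$ there is $\delta_2>0$ such that w.h.p.\ $\mu_\beta(|C_T|\le\alpha N)\le e^{-\delta_2N}$.
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $\alpha>0$. Let $\mathcal A$ be the family of attack sets and $\mathcal B=\{\Gamma:|C_T|\le\alpha N\}$. By (F1), the $\pi_p$-mean of $|C_T|$ is w.h.p.\ at least $3\alpha N$. Hence $\pi_p(\mathcal B)\le e^{-\delta_1N}$ by Lemma~\ref{lem:lip}.

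Split $V$ into $k=\lceil2/\delta_1\rceil$ blocks of size at most $\delta_1N$. Let $\mathcal B_s$ consist of the sets that agree with some member of $\mathcal B$ outside block $s$. Lemmas~\ref{lem:top} and~\ref{lem:lip} give $\mathcal B_s\subset\mathcal A$. The Loomis--Whitney inequality for product measures \cite{Finner} states that $\pi_p(\mathcal B)^{k-1}\le\prod_{s=1}^k\pi_p(\mathcal B_s)$. Therefore $\pi_p(\mathcal A)\ge\pi_p(\mathcal B)^{1-1/k}$, and
\[
\mu_\beta(\mathcal B)=\frac{\pi_p(\mathcal B)}{\pi_p(\mathcal A)}\le\pi_p(\mathcal B)^{1/k}\le e^{-\delta_1N/k}.\qedhere
\]
\end{proof}

\subsection{Tolerance forces finite corona clusters}

A random rooted marked graph is \emph{unimodular} if it obeys the mass transport principle. This says that for any isomorphism-invariant rule sending nonnegative mass between vertices, the root sends and receives the same expected mass. Local limits of finite graphs with a uniform root are unimodular. In a unimodular graph, a property that holds almost surely at the root holds almost surely at every vertex. See Ref.~\cite[Section 2]{AL} for these facts.

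Let $\mathcal E$ be a property of the $r$-ball of a vertex and of the seeds in it other than the center. Suppose that $\mathcal E$ can hold only for balls with at most $L$ vertices. On any graph with $N$ vertices, an $\eta$-tolerant law $\nu$ satisfies
\begin{equation}\label{eq:hoeff}
\nu\Bigl(\#\{i\in\Gamma:\mathcal E\text{ holds at }i\}<\eta\,\#\{i:\mathcal E\text{ holds at }i\}-\varepsilon N\Bigr)\le Le^{-2\varepsilon^2N/L^2}.
\end{equation}
To see this, greedily split the vertices whose $r$-ball has at most $L$ vertices into $L$ classes, with distances greater than $r$ inside each class. Condition on the seeds outside one class. This decides where $\mathcal E$ holds in the class, and the seeds in the class dominate independent ones of density $\eta$. Hoeffding's inequality and a union bound over the classes give \eqref{eq:hoeff}.

Consequently every local limit of $\eta$-tolerant laws satisfies
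\begin{equation}\label{eq:tol}
\PP(\mathcal E,\ o\in\Gamma)\ge\eta\,\PP(\mathcal E)\quad\text{for all events $\mathcal E$ of $(\T,\Gamma)$ that ignore the status of $o$.}
\end{equation}
Here one passes from local events to all events by approximation. Since the bound \eqref{eq:hoeff} is exponential, \eqref{eq:tol} persists if the laws are first conditioned on events of probability $e^{-o(N)}$. It also holds, with $\eta=p$, for every limit state of $\mu_\beta$.

Suppose that $(\T,\Gamma)$ is unimodular and satisfies \eqref{eq:tol}, and that some property not referring to the root holds almost surely. By \eqref{eq:tol} it holds almost surely for $\Gamma\cup\{o\}$, and hence for $\Gamma\cup\{i\}$ for all $i$ at once. By induction, \emph{it holds almost surely after any finite addition of seeds}.

\begin{proposition}\label{prop:corona}
If $(\T,\Gamma)$ is unimodular and satisfies \eqref{eq:tol} with $\eta>0$, then almost surely all corona clusters of the core are finite.
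\end{proposition}

\begin{proof}
\emph{Step 1: no cluster has three or more ends.} If $0<\tau(i)<\infty$ and exactly one neighbor of $i$ has time $\tau(i)-1$, call that neighbor the trigger of $i$. Let each vertex outside the core follow triggers until it reaches a vertex without one, and send unit mass there. By mass transport,
\begin{equation}\label{eq:trigger}
\text{almost surely no vertex receives infinite mass.}
\end{equation}

Let $B$ be the union of the bi-infinite paths in the corona. Degrees in $B$ lie between $2$ and $K$. If some cluster has three ends with positive probability, then $\EE[(\deg_B(o)-2);\,o\in B]>0$. Let $B_t$ consist of the vertices of $B$ all of whose neighbors outside the core have time at most $t$. Since $B_t$ increases to $B$, the same expectation is positive for some $B_t$. Finite trees have average degree below $2$. By mass transport, $B_t$ therefore contains a ray $y_0,y_1,\dots$ with positive probability.

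Add the seed $y_0$, and use primes for the new process. Root the old core component at $y_0$, so that each other vertex in it has at least $K-1$ children. We claim that if $w$ is a child of $u$, then $u\in C'_s$ implies $w\in C'_{s+1}$. For $s=0$ this is clear. For $s\ge1$, the claim for $s-1$ gives first that $w\in C'_s$, and then that the children of $w$ lie in $C'_s$. So $w$ has $K$ neighbors in $C'_s$, which proves the claim. Thus $\tau'(w)\ge\tau'(u)+1$, and in particular $\tau'(y_n)\ge n$.

For $n\ge1$, the neighbors of $y_n$ are $y_{n-1}$, exactly $K-1$ children, and vertices with $\tau'\le\tau\le t$. Hence $\tau'(y_n)\le1+\max(\tau'(y_{n-1}),t)$, and all these times are finite. For $n\ge t+2$ it follows that $y_{n-1}$ is the trigger of $y_n$. So \eqref{eq:trigger} fails after adding one seed, a contradiction.

\emph{Step 2: a core component with an infinite cluster has infinitely many.} Suppose it has finitely many, and let each of its vertices split unit mass equally among the nearest vertices of these clusters. The clusters have finitely many ends in total. The component has infinitely many, because its degrees are at least $3$. Take a ray toward an end that belongs to none of the clusters. All far vertices of this ray send their mass to one finite set, which contradicts mass transport.

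\emph{Step 3: gluing.} Suppose that an infinite cluster exists. Choose three in the same core component, and let $Y$ be the finite subtree spanned by one vertex from each. Degrees in $Y$ are at most $3\le K$. For each vertex of $Y$ with $d>K$ core neighbors, turn $d-K$ of those outside $Y$ into seeds.

The branches cut off in this way avoid the three clusters, since each cluster is connected, meets $Y$, and contains only corona vertices. What remains of the component around $Y$ has minimum degree at least $K$, so it is a component of the new core. In it, $Y$ and the three clusters lie in one corona cluster, which has at least three ends. This contradicts Step 1, whose conclusion survives finite additions of seeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marginal}}

Fix a limit state $\Lambda$. Lemma~\ref{lem:slow} gives $\Lambda(o\in C_T)\ge\alpha$ for every $T$, which is (i). Proposition~\ref{prop:corona} gives (ii). For (iii) we need two lemmas. Put $Q=p^{-4}$.

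\begin{lemma}\label{lem:factor}
Let $v$ be a vertex of $\T$. If $A$ depends only on the seeds in one component of $\T-v$, and $B$ only on those in the other components, then $\Lambda(A\cap B)\le Q\,\Lambda(A)\Lambda(B)$.
\end{lemma}

\begin{proof}
By invariance and approximation, we may assume that $v=o$ and that $A$ and $B$ depend on the $r$-ball of $o$. Let $S=\{o\in\Gamma\}$. Let $Z(G)$ be the $\pi_p$-measure of the attack sets of $G$. The joint law of $(G,\Gamma)$ is proportional to $\pi_p(\Gamma)/Z(G)$ on pairs for which $\Gamma$ is an attack set.

Take two embeddings of the $r$-ball of $\T$ into $G$, with centers $i$ and $i'$. Suppose that the first satisfies $S\cap A\cap B$ and the second satisfies $S$. Up to an expected fraction $o(1)$ of all pairs, the two $(r+1)$-balls are disjoint trees. Let $ij$ and $i'j'$ be the edges leading into the distinguished branches. Replace them by $ij'$ and $i'j$ to obtain $G'$, and exchange these branches in the two embeddings. This operation is injective. Afterwards the first embedding satisfies $S\cap B$ and the second satisfies $S\cap A$.

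Since $i$ and $i'$ are seeds, $G-\Gamma=G'-\Gamma$, so $\Gamma$ is still an attack set. Adding $i$ and $i'$ to any attack set of $G'$ gives an attack set of $G$, whence $Z(G)\ge p^2Z(G')$. The probability of $(G,\Gamma)$ is thus at most $p^{-2}$ times that of $(G',\Gamma)$. The operation changes $\Lambda_N$ by $O(1/N)$ on each local event. Therefore, for every continuous $f\ge0$,
\[
\EE\bigl[f(\Lambda_N)\,\Lambda_N(S\cap A\cap B)\,\Lambda_N(S)\bigr]\le p^{-2}\,\EE\bigl[f(\Lambda_N)\,\Lambda_N(A)\,\Lambda_N(B)\bigr]+o(1).
\]
It follows that $\Lambda(S\cap A\cap B)\Lambda(S)\le p^{-2}\Lambda(A)\Lambda(B)$. Otherwise, taking $f$ supported near $\Lambda$ would show that $\Lambda$ is not a limit state. Finally, \eqref{eq:tol} bounds the left side below by $p^2\Lambda(A\cap B)$.
\end{proof}

\begin{lemma}\label{lem:segment}
Let $C$ be a linearly ordered vertex set in a finite graph of maximum degree $\Delta$, and let $X\subset C$. Suppose that each vertex of $C\setminus X$ has at least $K$ neighbors in $C$, of which at most $K-1$ come later. Let $U$ be an initial segment of $C$. Let $m$ count the vertices of $U\setminus X$ with more than $K$ neighbors in $C$, and let $b$ count the vertices in corona clusters of $C$ of size greater than $L$. Then
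\[
e(U)\ge|U|-|X|+m,\qquad |U|\le(1+L\Delta)(m+|X|)+b.
\]
\end{lemma}

\begin{proof}
Each vertex of $U\setminus X$ has an earlier neighbor in $U$, and those counted by $m$ have two. This gives the first bound. At most $m+|X|$ vertices of $U$ are in $X$ or outside the corona. The earliest vertex of a corona cluster that meets $U$ is in $X$, or is adjacent to a non-corona vertex of $U$. So at most $\Delta(m+|X|)$ clusters meet $U$, which gives the second bound.
\end{proof}

\paragraph{Lower bound on the response.}
Cutting a tight path at an interior vertex and using Lemma~\ref{lem:factor} gives
\[
\chi_{n+n'+1}\le(D-1)Q\,\chi_n\chi_{n'},\qquad\chi_0=1.
\]
If $\chi_n<p^4/(D-1)$ for some $n$, it follows that $\chi:=\sum_{n\ge0}\chi_n$ is finite. We assume this and derive a contradiction. Choose $\ell\ge1$ so large that
\[
\zeta:=2DQ\chi\Bigl(\sum_{n\ge\ell}\chi_n\Bigr)^{1/20}<1.
\]
A \emph{$k$-string} is a path in the core, divided into $k$ consecutive subpaths whose interior vertices are all in the corona, such that at least $k/20$ of the subpaths have $\ell$ or more interior vertices. The supporters of a core vertex are exactly its core neighbors, so each subpath is tight. Apply Lemma~\ref{lem:factor} at the division points. Then sum over the paths, over the lengths of the subpaths, and over the at most $2^k$ choices of the long ones. This gives
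\begin{equation}\label{eq:string}
\Lambda(\text{a $k$-string starts at }o)\le2\zeta^k .
\end{equation}
We now show that this probability is bounded below uniformly in $k$.

\emph{The start of the collapse.} Put $\kappa=1/(18\ell)$. As $\Lambda$ is a limit state, there is a deterministic sequence of $D$-regular graphs with attack sets whose local statistics converge to $\Lambda$, which converges locally to $\T$ and satisfies the inequality in (F2) for this $\kappa$. Let $C=C_{T_N}$, where $T_N\to\infty$ so slowly that the local statistics of $(\Gamma,C)$ converge to those of $(\Gamma,C_\infty)$ under $\Lambda$. The set $X$ of vertices of $C$ with fewer than $K$ neighbors in $C$ then has size $o(N)$.

All pruning times in the finite graph are finite. Order $C$ by them, so that each vertex has at most $K-1$ later neighbors. Let $U$ consist of the first $\lfloor aN\rfloor$ vertices, where $a=\min(\alpha/2,\gamma(\kappa))$. By (ii) we can fix $L$ so that $b\le aN/2$ in Lemma~\ref{lem:segment} for large $N$. That lemma then gives $m\ge c_1N$ and $e(U)-|U|\ge m-o(N)$, for a constant $c_1>0$.

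\emph{Many long corona paths.} Repeatedly remove vertices of degree at most $1$ from the graph induced by $U$, and call the result $F$. This does not decrease the excess of edges over vertices, so
\[
q:=e(F)-|F|\ge m-o(N)\ge c_1N/2.
\]
Call a vertex of $F$ a \emph{node} if it has degree at least $3$ in $F$ or is not in the corona of $C$. There are at most $2q+m+|X|\le4q$ nodes. Discard the components without nodes, which are cycles. The remaining edges split into \emph{stretches}, which run from node to node through corona vertices of degree $2$ in $F$. The number of stretches is $q$ plus the number of nodes, so it lies between $q$ and $5q$.

Call a stretch long if it has at least $\ell$ interior vertices, and let $z$ be the number of long stretches. Deleting their interiors leaves at most $9\ell q$ vertices, with excess $q-z$. By (F2), $q-z\le9\ell q\kappa=q/2$. So at least one tenth of the stretches are long.

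\emph{Stringing them together.} Start from a uniformly random oriented stretch. At each node, continue along a uniformly chosen edge of $F$ other than the one just used. All degrees in $F$ are at least $2$, so this chain on oriented stretches is doubly stochastic, and hence stationary. With probability at least $1/20$, at least $k/20$ of the first $k$ stretches are long. The mean length of a stretch is at most $e(F)/q\le D/c_1$. By Markov's inequality, with probability at least $1/40$ we have both this event and total length at most $40kD/c_1$.

It follows that at least $c_2N$ vertices start such a non-backtracking walk, with $c_2>0$ independent of $k$. For fixed $k$ this is a local property of $(\Gamma,C)$. Passing to the limit, the probability in \eqref{eq:string} is at least $c_2$ for every $k$. This is the required contradiction.

\paragraph{Upper bound on the response.}
Let $\tau_{j\to i}$ be the pruning time of $j$ when its neighbor $i$ is anchored. It depends only on the branch at $j$, and it is infinite exactly when $j$ supports $i$. It equals $0$ for a seed. Otherwise it is one more than the $(K-1)$-th largest of the times $\tau_{l\to j}$, $l\ne i$.

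Fix $\varepsilon\in(0,1/4)$. Call an interior vertex $v$ of a path $v_0,\dots,v_{n+1}$ \emph{slow} if $t<\tau_{j\to v}<\infty$ for some neighbor $j$ off the path. This has a probability $s_t$ that tends to $0$ as $t\to\infty$. By Lemma~\ref{lem:factor}, any $k$ given interior vertices are all slow with probability at most $(Qs_t)^k$. Fix $t$ with $2D(Qs_t)^\varepsilon\le1$. The event that at least $\varepsilon n$ vertices are slow then contributes at most $1$ to $\chi_n$.

For the remaining contribution, \eqref{eq:tol} lets us assume that $v_0$ is a seed, at the cost of a factor $1/p$. On a tight path, $t_k=\tau_{v_k\to v_{k+1}}$ is then one more than the maximum of $t_{k-1}$ and the finite times arriving at $v_k$ from off the path. In particular $k\le t_k<\infty$. Suppose that $k\ge t+2$ and $v_k$ is not slow. Then, among the neighbors of $v_k$ other than $v_{k+1}$, the vertex $v_{k-1}$ is the unique one that sends the largest finite time. Given the seeds and the last edge, such a path is therefore determined by its steps at no more than $\varepsilon n+t+1$ places. Summing over the $(D-1)^n$ paths with a given last edge gives
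\[
\chi_n\le1+\frac1p\sum_{k\le\varepsilon n+t+1}\binom nkD^k .
\]
Let $n\to\infty$ and then $\varepsilon\to0$. We obtain $\limsup\chi_n^{1/n}\le1$, which completes the proof of (iii). \qed

\subsection{Closing a tree into a graph with a stable core}

\begin{proposition}\label{prop:close}
Suppose that $\T$ carries a unimodular random configuration of a finite-state model $\M$. Suppose that the core of its seed set is nonempty with positive probability, and that all corona clusters of the core are almost surely finite. Then $\M$ is not sound.
\end{proposition}

\begin{proof}
\emph{A finite multigraph.} Cut $\T$ into pieces. Each corona cluster is a piece, and each other vertex is a piece by itself. A piece keeps its seeds, its states and its dangling half-edges. Sort the vertices into three classes: the corona, the rest of the core, and the complement of the core. Color each dangling half-edge by the states and classes at both ends of its edge, listing its own end first. There are finitely many colors, and reversing the edge defines an involution $a\mapsto\bar a$. There are countably many types of pieces.

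Let $P$ be the piece of the root and $n_a(P)$ its number of dangling half-edges of color $a$. By mass transport within pieces, $\EE[n_a(P)/|P|]$ is the expected number of such half-edges at the root, which is finite. By mass transport across edges, it is the same for $a$ and $\bar a$. So the integrable random vector
\[
\frac1{|P|}\Bigl(\bigl(n_a(P)-n_{\bar a}(P)\bigr)_a,\ |P\cap C_\infty|\Bigr)
\]
has mean $(0,\PP(o\in C_\infty))$.

The mean of an integrable vector in finite dimension is a finite convex combination of its values. (If it were not, a hyperplane through the mean would have all values on one side. The vector would lie in that hyperplane almost surely, and we could induct on the dimension.) So finitely many types of pieces admit nonnegative weights that balance every color with its reverse and give the core positive weight. These conditions are linear with integer coefficients, and so they have a solution in even integers.

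Take that many copies of each piece, and match the half-edges of color $a$ with those of color $\bar a$. We obtain a finite multigraph $J$ with a configuration of $\M$. The copies of core vertices form a nonempty set of non-seeds with minimum internal degree at least $K$. No dangling half-edge joins two corona vertices, so the corona of this set is a forest. Let $L\ge1$ bound the sizes of its trees, let $\Delta$ be the maximum degree of $J$, and put $\kappa=1/(1+L\Delta)$.

\emph{Lifts of large girth.} In an $n$-lift of $J$, each vertex is replaced by $n$ copies and each edge by a bijection between the copies of its ends. The configuration lifts. The core vertices lift to a set $C$ of at least $n$ non-seeds, with minimum internal degree at least $K$ and corona clusters of size at most $L$.

Choose the bijections independently and uniformly. Any $j$ specified lifted edges are present with probability at most $(e/n)^j$. Hence the probability that some $u$-set spans at least $(1+\kappa/2)u$ edges is at most $(A(u/n)^{\kappa/2})^u$ for small $u/n$, where $A$ depends only on $J$ and $\kappa$. Fix $\xi\in(0,1)$ so small that this tends to zero for $u=\lceil\xi n\rceil$.

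Now fix $g$. The expected number of cycles shorter than $g$, including loops and double edges, is bounded. So there are at most $\ln n$ of them with probability tending to one. We remove them by the usual switching. Take an edge on a short cycle, and another lift of the same edge of $J$ that is at distance more than $2g$ from it and lies on no short cycle. Exchange their endpoints. The result is again a lift. Any new cycle contains a path of old edges that either joins the two chosen edges, or joins the ends of the second one without using it. In both cases the cycle is not short. For all large $n$ we thus obtain a lift of girth at least $g$ in which
\begin{equation}\label{eq:lift}
e(U)\le(1+\kappa/2)u+2\ln n\qquad\text{whenever }|U|=u .
\end{equation}

\emph{Stability.} Suppose that some additional seeds turn the lifted seed set into an attack set, and let $X$ be those in $C$. Order $C$ by pruning time, and let $U$ be its first $u$ vertices. Lemma~\ref{lem:segment}, with $b=0$, gives $m\ge\kappa u-|X|$ and hence $e(U)\ge(1+\kappa)u-2|X|$. Comparing with \eqref{eq:lift}, we find $|X|\ge\kappa\xi n/5$ for large $n$. This is a positive fraction of the vertices, and the fraction does not depend on $g$. So $\M$ is not sound.
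\end{proof}

\subsection{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Suppose that the first assertion fails for $T=k$ and $\delta=1/k$, for every $k$. By (F1) we can choose graphs $G_k$ on $N_k\to\infty$ vertices that converge locally to $\T$, and $\eta$-tolerant laws $\nu_k$ under which the event in \eqref{eq:universal} has probability greater than $e^{-N_k/k}$.

Draw $\Gamma$ from $\nu_k$ conditioned on this event. Choose a configuration of $\M$ whose seed set differs from $\Gamma$ in at most $N_k/k$ vertices. There are finitely many states, so a subsequence converges locally. The limit is a unimodular configuration of $\M$ on $\T$, and its seed set coincides with the limit of $\Gamma$.

The limit satisfies \eqref{eq:tol}, because we conditioned on events of probability $e^{-o(N_k)}$. By Proposition~\ref{prop:corona}, its corona clusters are finite. Also $\PP(o\in C_t)\ge\alpha$ for every fixed $t$, so $\PP(o\in C_\infty)\ge\alpha$. Proposition~\ref{prop:close} now contradicts the soundness of $\M$.

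The last assertion follows from Lemma~\ref{lem:top} when $\alpha\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(a) Apply Theorem~\ref{thm:universal} to $\nu=\mu_\beta$, with $\eta=p$ and with $\alpha$ as in Lemma~\ref{lem:slow}. The $\delta$-represented sets with $|C_T|>\alpha N$ have measure at most $e^{-\delta N}$. All sets with $|C_T|\le\alpha N$ have measure at most $e^{-\delta_2N}$. Decreasing $\delta$ gives the claim.

(b) Put $\alpha=\frac14\min(\gamma,\theta(\eta))>0$. Take $T$ and $\delta$ from Theorem~\ref{thm:universal} and $\delta_1$ from Lemma~\ref{lem:lip}, and decrease $\delta$ so that $2\delta\le\delta_1$. The law of $\Gamma_0\cup R$ is an $\eta$-tolerant product law. If this set is $\delta$-represented with probability at least $1/2$, then $|C_T|\le\alpha N$ with probability at least $1/2-e^{-\delta N}$. By concentration, $\EE|C_T|\le2\alpha N$.

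Remove any $\min(|\Gamma_0|,\lceil\delta N\rceil)$ vertices from $\Gamma_0$, and call the result $\Gamma_1$. For the seeds $\Gamma_1\cup R$, Lemma~\ref{lem:lip} gives $\EE|C_T|\le3\alpha N$, and then $|C_T|\le4\alpha N\le\gamma N$ with probability $1-o(1)$. By Lemma~\ref{lem:top}, $a_\eta(G)\le|\Gamma_1|$. The set $\Gamma_1$ is not empty, because $R$ alone gives $\EE|C_T|\ge(\theta(\eta)-o(1))N>3\alpha N$. So $\lceil\delta N\rceil$ vertices were removed, and $|\Gamma_0|\ge a_\eta(G)+\delta N$.

Finally, let $\beta<\beta_c$. Then $\theta(p)=0$. By (F1) and Lemma~\ref{lem:lip}, there is $T$ such that w.h.p.\ $\pi_p(|C_T|\le\gamma N)=1-o(1)$. By Lemma~\ref{lem:top}, these sets are attack sets and are seed sets of $(T+1)$-layer packings. Their $\mu_\beta$-measure is at least their $\pi_p$-measure.
\end{proof}

\end{document}
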